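\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\EXP}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\Beta}{\mathrm{Beta}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{Belief Propagation Is Optimal at Every Degree\\ for Crowdsourced Classification with Beta Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Dawid--Skene model, Belief Propagation (BP) is known to be Bayes optimal on random regular assignments once the number of workers per task exceeds an unspecified constant. We remove all conditions on the degrees for the standard models of worker reliability. These include every Beta prior that has mean above $1/2$ and is not U-shaped, uniform priors on subintervals of $[1/2,1]$, and spammer-hammer priors with enough hammers. On an arbitrary assignment graph, at every task whose depth-$2k$ neighborhood is a tree, $k$ iterations of BP recover the posterior up to an error exponentially small in $k$. The constants depend on the prior alone: for $\Beta(2,1)$, the mean squared error is at most $2.2\,(4/5)^{k-1}$. We also prove optimality when the tasks have unknown, Beta-distributed difficulties. The proof combines the less-noisy order on channels with a Stein identity for the prior.
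\end{abstract}

\section{Introduction}

A requester who buys labels from a crowd usually pays for three or five answers per task. Some workers are much better than others, and the only evidence of who they are lies in the answers themselves. In the binary model that goes back to Dawid and Skene \cite{DS}, each worker is correct with an unknown probability drawn from a prior. The Maximum A Posteriori (MAP) estimator makes the fewest errors on average, but its definition involves a sum over all labelings. Belief Propagation (BP) is the natural efficient substitute \cite{LPI}.

Ok, Oh, Shin and Yi \cite{OOSY} asked whether anything is lost by this substitution. They considered random assignments with $\ell$ workers per task and $r$ tasks per worker, and proved that BP is asymptotically optimal if $\ell$ exceeds a constant depending on $r$ and the prior. Their argument needs majority voting to be nearly perfect already. Their simulations suggested that BP is optimal for small $\ell$ as well, and they left this open, together with the cases of irregular assignments and of tasks with unequal difficulty.

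A positive answer cannot be expected for every prior. In a dense limit of the model, Schmidt and Zdeborov\'a \cite{SZ} found parameters for which message passing is suboptimal, in crowds made up almost entirely of spammers. The question is therefore whether such a gap can occur, at any degrees, under the priors in common use. We show that it cannot for a large class of them. In particular:
\begin{quote}
\centering\em With a unimodal Beta prior of mean above $1/2$,\\ BP is optimal on every locally tree-like assignment.
\end{quote}

\vspace{0.05in}
\noindent{\bf Contribution.}
We give a one-dimensional condition on the prior under which BP approaches the MAP estimator geometrically in the number of iterations (Theorem~\ref{thm:main}). The bound holds task by task and does not involve the degrees, which may be irregular and unbounded. We verify the condition for Beta priors, for a nonparametric class of log-concave priors, and for both priors simulated in \cite{OOSY} (Theorem~\ref{thm:priors}). For these priors, this settles the questions of small $\ell$ and of irregular assignments. We then treat the model of Khetan and Oh \cite{KO}, in which tasks too have continuous parameters. BP needs only one number per message there, and it is again optimal at all degrees for a family of Beta task priors (Theorem~\ref{thm:hetero}).

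\vspace{0.05in}
\noindent{\bf Related work.}
Karger, Oh and Shah \cite{KOS} gave an iterative algorithm whose error exponent has the optimal order above a spectral threshold on $(\ell-1)(r-1)$. Liu, Peng and Ihler \cite{LPI} introduced BP for this problem and worked with Beta priors, in particular $\Beta(2,1)$. Our results apply below, at and above the spectral threshold. We know of no earlier proof that BP is optimal at all degrees under a Beta prior.

As in \cite{MNS,OOSY}, we compare BP with an oracle that is told the truth on the boundary of a neighborhood. The statement that the oracle gains nothing in the limit is called boundary irrelevance \cite{ACGP}. Yu and Polyanskiy \cite{YP} proved it at all degrees for the Ising model, where interactions are pairwise. We borrow their idea of measuring the distance between two message laws by the amount of binary symmetric noise needed to make one worse than the other. Like them, we use an inequality of Evans, Kenyon, Peres and Schulman \cite{EKPS}, which is Lemma~\ref{lem:task} below.

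A worker, however, couples all of her tasks at once, and such higher-order interactions can behave quite differently from pairwise ones \cite{GP}; see \cite{Gu} for recent work on hypertrees. Our main new step is a contraction inequality for a worker with any number of tasks (Lemma~\ref{lem:worker}). To obtain it we replace the degradation order of \cite{YP} by the less-noisy order, in its $\chi^2$ form \cite{MP}, and integrate by parts against the prior in the manner of Stein \cite{Stein}. Less-noisy comparisons were used earlier to bound BP recursions, for example in \cite{GRP}.

\vspace{0.05in}
\noindent{\bf Organization.}
Section~\ref{sec:prelim} sets up the model and the algorithm, and Section~\ref{sec:main} states the results. Section~\ref{sec:thms} derives them from five lemmas, which are proved in Section~\ref{sec:lems}. Section~\ref{sec:concl} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

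\subsection{Crowdsourced Classification Problem}

An assignment is a finite bipartite graph $G=(V,W,E)$ with $n$ tasks $V$ and workers $W$. We write $N_u$ for the tasks of worker $u$ and $M_i$ for the workers of task $i$. Task $i$ has a label $s_i\in\{-1,+1\}$, and worker $u$ has a reliability $p_u\in[0,1]$. All these variables are independent and have known laws, which may differ from vertex to vertex. In particular, the labels need not be balanced. Given these variables, the answers $A=\{A_{iu}:(i,u)\in E\}$ are independent, and $A_{iu}=s_i$ with probability $p_u$.

It helps to treat the two sides alike. Put $\xi_i=s_i$ and $\xi_u=2p_u-1$, and let $\pi_v$ be the law of $\xi_v$ on $[-1,1]$. Then
\begin{equation}\label{eq:model}
\Pr[A_{iu}=z\mid \xi]=\frac{1+z\,\xi_i\xi_u}{2},\qquad z=\pm1 .
\end{equation}

\subsection{MAP Estimator}

The error rate of an estimator $\hat s=\hat s(A)$ is $P_{\sf err}(\hat s)=\frac1n\sum_i\Pr[\hat s_i\ne s_i]$. It is minimized by
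\[
\hat s^*_i=\sign b_i^*,\qquad b_i^*=\EXP[s_i\mid A],
\]
with ties broken arbitrarily. More generally, if $b$ is the conditional mean of $s_i$ given some information, then
\begin{equation}\label{eq:err}
\Pr[\sign b\ne s_i]=\tfrac12(1-\EXP|b|).
\end{equation}

\subsection{Belief Propagation}

For a law $\pi$ on $[-1,1]$ and $y\in[-1,1]^d$, define
\[
\langle f\rangle_{\pi,y}=\frac{\int f(x)\prod_{j}(1+y_jx)\,\pi(dx)}{\int\prod_j(1+y_jx)\,\pi(dx)},
\qquad h_\pi(y)=\langle x\rangle_{\pi,y},
\]
with $0/0=0$. Since \eqref{eq:model} is affine in each variable, BP only has to pass posterior means. It starts from $x^0_{i\to u}=\EXP\xi_i$ and iterates
\begin{equation}\label{eq:bp}
x^{k}_{u\to i}=h_{\pi_u}\big((A_{ju}x^{k-1}_{j\to u})_{j\in N_u\setminus i}\big),\qquad
x^{k}_{i\to u}=h_{\pi_i}\big((A_{iv}x^{k}_{v\to i})_{v\in M_i\setminus u}\big).
\end{equation}
Its output after $k$ iterations is
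\begin{equation}\label{eq:belief}
\hat s_i^{{\sf BP}(k)}=\sign b_i^k,\qquad
b_i^k=\langle\sign\rangle_{\pi_i,y}\quad\text{with }y=(A_{iu}x^k_{u\to i})_{u\in M_i}.
\end{equation}
For balanced labels this is the sum-product algorithm of \cite{LPI,OOSY}, whose messages are proportional to $1+x_{i\to u}s_i$ and $1+A_{iu}x_{u\to i}s_i$. A message with $d$ inputs can be computed from the moments of the prior in $O(d^2)$ operations.

Let $G_{i,2k}$ be the subgraph induced by the vertices within distance $2k$ of task $i$. If it is a tree, BP is exact on it, so $b_i^k$ is the conditional mean of $s_i$ given the answers in $G_{i,2k}$.

\section{Performance Guarantees of BP}\label{sec:main}

\subsection{Exact Optimality of BP for All Degrees}

We first state the condition on the prior. For a positive function $L$ on $[-1,1]$, let $Z_L=\int L\,d\pi$, and let $m_L$ and $v_L$ be the mean and variance of the law $L\,d\pi/Z_L$. Write $\check L(x)=L(-x)$.

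\begin{definition}
Let $\theta\in(0,1]$. A nondegenerate law $\pi$ on $[-1,1]$ is \emph{$\theta$-admissible} if there is an integrable function $K\ge0$ on $[-1,1]$ such that
\begin{align}
m_L+m_{\check L}&\ge0, \tag{A1}\\
\frac{Z_Lv_L}{1-m_L^2}&\le\int K(x)L(x)\,dx \tag{A2}
\end{align}
for every positive, continuous, log-concave $L$, and
\begin{equation}
\int K(x)g'(x)\,dx\le\theta\int x\,g(x)\,\pi(dx) \tag{A3}
\end{equation}
for every nondecreasing $g\in C^1[-1,1]$ with $g(x)+g(-x)\ge0$ for all $x$.
\end{definition}

Condition (A1) says that the prior leans toward correct answers. Condition (A3) is an integration by parts formula with a margin $\theta$, and (A2) asks its kernel $K$ to dominate posterior variances.

\begin{theorem}\label{thm:main}
Suppose that every worker's law $\pi_u$ is $\theta$-admissible, with $\theta<1$, and has mean at least $\mu>0$. Put $\varepsilon_k=\theta^{k-1}\log(1/\mu)$. Then for every assignment $G$, every $k\ge1$ and every task $i$ such that $G_{i,2k}$ is a tree,
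\[
\EXP\big[(b_i^*-b_i^k)^2\big]\le2\varepsilon_k
\qquad\text{and}\qquad
0\le\Pr[\hat s_i^{{\sf BP}(k)}\ne s_i]-\Pr[\hat s_i^*\ne s_i]\le\sqrt{\varepsilon_k/2}.
\]
\end{theorem}

The next theorem lists priors to which this applies.

\begin{theorem}\label{thm:priors}
In each of the following cases, the law of $2p-1$ has positive mean and is $\theta$-admissible for some $\theta<1$.
\begin{enumerate}
\item[(a)] $p\sim\Beta(\alpha,\beta)$ with $\alpha>\beta>0$ and $\alpha\ge1$. For $\Beta(2,1)$ one can take $\theta=4/5$.
\item[(b)] $p$ has a nondecreasing log-concave density on a subinterval of $[1/2,1]$. One can take $\theta=5/6$.
\item[(c)] (Spammer-hammer.) $p=(1+c)/2$ with probability $\rho$ and $p=1/2$ otherwise, where $0<c<1$ and $1/(5-4c^2)<\rho<1$. One can take $\theta^2=(1-\rho)/(4\rho(1-c^2))$.
\item[(d)] (Adversary-spammer-hammer.) $p$ equals $0.1$, $0.5$, $0.9$ with probabilities $1/4$, $1/4$, $1/2$.
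\end{enumerate}
\end{theorem}

Part (a) contains every Beta prior with mean above $1/2$ except the U-shaped ones, for which $\alpha,\beta<1$. The mean may be arbitrarily close to $1/2$, so majority voting may be almost useless. Part (b) contains the uniform priors. The two priors simulated in \cite{OOSY} are (d) and the case $c=0.8$, $\rho=1/2$ of (c), for which $\theta=5/6$.

Averaging Theorem~\ref{thm:main} over the tasks gives the following.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:main}, let $\delta_k(G)$ be the fraction of tasks $i$ for which $G_{i,2k}$ is not a tree. Then
\[
P_{\sf err}(\hat s^{{\sf BP}(k)})-\min_{\hat s}P_{\sf err}(\hat s)\le\sqrt{\varepsilon_k/2}+\delta_k(G).
\]
\end{corollary}

For the random $(\ell,r)$-regular assignment, $\EXP\delta_k(G)\le3(\ell r)^{2k+1}/n$ by \cite[Lemma~5]{KOS}. Take $k=\lfloor\log n/(4\log(2\ell r))\rfloor$. The expected gap is then polynomially small in $n$ for \emph{every} fixed $\ell,r\ge1$, and it tends to zero whenever $\ell r=n^{o(1)}$.

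The corollary requires neither randomness nor expansion of $G$. It shows that the optimal error rate of a locally tree-like assignment is determined by its local structure, and that BP comes within $\epsilon$ of it in $O(\log(1/\epsilon))$ iterations, whatever the degrees.

\subsection{Tasks of Unequal Difficulty}

In the generalized Dawid--Skene model of \cite{KO}, task $i$ has an unknown parameter $w_i\in[0,1]$. Each worker $u$ perceives it as positive with probability $w_i$, and reports her perception faithfully with probability $p_u$. The label is $s_i=\sign(2w_i-1)$, so tasks with $w_i$ near $1/2$ are hard. This is the model \eqref{eq:model} with $\xi_i=2w_i-1$. Hence \eqref{eq:bp} and \eqref{eq:belief} are exactly BP for it, although all the variables are now continuous.

\begin{theorem}\label{thm:hetero}
Let the workers be as in Theorem~\ref{thm:main}, and let $w_i\sim\Beta(\eta,\eta)$ independently, with $\eta\ge1/2$. Then for every assignment $G$, every $k\ge1$ and every task $i$ such that $G_{i,2k}$ is a tree,
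\[
\EXP\big[(b_i^*-b_i^k)^2\big]\le4\sqrt{\varepsilon_k}
\qquad\text{and}\qquad
0\le\Pr[\hat s_i^{{\sf BP}(k)}\ne s_i]-\Pr[\hat s_i^*\ne s_i]\le\varepsilon_k^{1/4}.
\]
\end{theorem}

\section{Proofs of Theorems}\label{sec:thms}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf1}

Root the tree $G_{i,2k}$ at $i$, and let $\partial$ be the set of tasks at depth $2k$. Define the oracle belief $\bar b_i=\EXP[s_i\mid A,\xi_\partial]$. Given $\xi_\partial$, the answers outside the tree are independent of everything inside it. So $\bar b_i$ is also computed by \eqref{eq:bp} and \eqref{eq:belief}, started from $\bar x^0_{j\to u}=\xi_j$ for $j\in\partial$. We write $\bar x$ for the resulting messages. The beliefs $b_i^k$, $b_i^*$, $\bar b_i$ are conditional means of $s_i$ given increasing information, and therefore
\begin{equation}\label{eq:sandwich}
\EXP\big[(b_i^*-b_i^k)^2\big]=\EXP[(b_i^*)^2]-\EXP[(b_i^k)^2]\le\EXP[\bar b_i^2]-\EXP[(b_i^k)^2].
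\end{equation}

Next we describe how the law of a message depends on its inputs. Let $T=(T_1,\dots,T_d)$ have independent coordinates in $[0,1]$, which we call \emph{strengths}, and let $\xi\sim\pi$ be independent of $T$. Given $\xi$ and $T$, draw independent observations
\begin{equation}\label{eq:exp}
Y_j=\pm T_j\quad\text{with probabilities}\quad\frac{1\pm T_j\xi}{2},
\end{equation}
and define
\[
H_\pi(T)=|h_\pi(Y)|=\big|\EXP[\xi\mid Y]\big| .
\]
In either run on the tree, the message $x_{w\to v}$ from a child $w$ to its parent $v$ is the conditional mean of $\xi_w$ given the information in the subtree of $w$. The subtrees of the children are independent of each other and of $\xi_v$. Given their information and $\xi_v$, the answers $A_{vw}$ are independent with means $\xi_vx_{w\to v}$. Thus the inputs $A_{vw}x_{w\to v}$ follow \eqref{eq:exp} with $T_w=|x_{w\to v}|$, and the absolute value of the message leaving $v$ has the law of $H_{\pi_v}(T)$.

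For random variables $X,X'$ in $[0,1]$, write $X\succeq X'$ if
\[
\EXP\Phi_\nu(X)\ge\EXP\Phi_\nu(X')\quad\text{for all }|\nu|<1,
\qquad\text{where }\ \Phi_\nu(x)=\frac{x^2}{1-\nu^2x^2}.
\]
This is the less-noisy order for symmetric binary channels \cite{MP}, but we need only the definition. It is transitive, and it holds if $X\ge X'$ pointwise. It is preserved when both sides are multiplied by $\phi\in[0,1]$, because
\begin{equation}\label{eq:scale}
\Phi_\nu(\phi x)=\phi^2\Phi_{\phi\nu}(x).
\end{equation}
The first lemma says that better inputs give a better output.

\begin{lemma}\label{lem:mono}
Let $\pi$ be any law on $[-1,1]$, and let $T_j\succeq T_j'$ for all $j$. Then $H_\pi(T)\succeq H_\pi(T')$. Moreover, for every bounded $f$, the corresponding observations $Y,Y'$ satisfy $\EXP[\langle f\rangle_{\pi,Y}^2]\ge\EXP[\langle f\rangle_{\pi,Y'}^2]$.
\end{lemma}

The next two lemmas bound the loss in the output when all inputs are weakened by the same factor. A task passes on at most that factor, and a worker at most its $\theta$-th power.

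\begin{lemma}\label{lem:task}
If $\pi$ is supported on $\{-1,+1\}$, then $H_\pi(\phi T)\succeq\phi\,H_\pi(T)$ for all $d$, $T$ and $\phi\in(0,1]$.
\end{lemma}

\begin{lemma}\label{lem:worker}
If $\pi$ is $\theta$-admissible, then $H_\pi(\phi T)\succeq\phi^{\theta}H_\pi(T)$ for all $d$, $T$ and $\phi\in(0,1]$.
\end{lemma}

Let $\phi_j=e^{-\varepsilon_j}$, so that $\phi_1=\mu$ and $\phi_{j+1}=\phi_j^\theta$. The upward messages of iteration $j$ that enter $b_i^k$ are sent by the workers at depth $2(k-j)+1$ and the tasks at depth $2(k-j)$. We claim that, for $1\le j\le k$, they satisfy
\begin{equation}\label{eq:ind}
|x^j|\succeq\phi_j|\bar x^j| .
\end{equation}
For a worker at depth $2k-1$, Lemma~\ref{lem:mono} with $T'=0$ gives $|x^1|\succeq\mu\succeq\mu|\bar x^1|$. Now suppose that the input strengths at a vertex $v$ satisfy $T_w\succeq\phi_j\bar T_w$. By the three lemmas,
\[
H_{\pi_v}(T)\succeq H_{\pi_v}(\phi_j\bar T)\succeq
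\begin{cases}
\phi_j\,H_{\pi_v}(\bar T)&\text{if $v$ is a task},\\
\phi_{j+1}H_{\pi_v}(\bar T)&\text{if $v$ is a worker}.
\end{cases}
\]
This proves \eqref{eq:ind} by induction, and at the root it gives $|b_i^k|\succeq\phi_k|\bar b_i|$. Taking $\nu=0$, we find that the right side of \eqref{eq:sandwich} is at most $1-\phi_k^2\le2\varepsilon_k$. Finally, by \eqref{eq:err}, the excess probability of error equals
\begin{equation}\label{eq:excess}
\tfrac12\big(\EXP|b_i^*|-\EXP|b_i^k|\big)\le\tfrac12\Big(\EXP\big[(b_i^*-b_i^k)^2\big]\Big)^{1/2}.
\end{equation}
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:priors}}\label{sec:pf2}

The means are clearly positive. Condition (A1) is immediate in (b) and (c), where $\pi$ is supported on $[0,1]$. In (a) and (d), $\pi$ has a nondecreasing density with respect to its reflection $\check\pi$. So the normalized law $L\,d\pi$ has a mean at least that of $L\,d\check\pi$, and the latter mean is $-m_{\check L}$. It remains to choose $K$ and check (A2) and (A3). We will use that every $g$ in (A3) is nonnegative on $[0,1]$.

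Condition (A2) rests on two variance bounds, of which the first is classical.

\begin{lemma}\label{lem:cross}
Let $P,P'$ be laws on $\mathbb R$ with the same mean, where $P$ has compact support and $P'$ has finite variance. If $P$ has a log-concave density with respect to $P'$, then the variance of $P$ is at most that of $P'$.
\end{lemma}

For $p\sim\Beta(\alpha,\beta)$, the density of $2p-1$ is $\pi(x)\propto(1+x)^{\alpha-1}(1-x)^{\beta-1}$. For $\alpha\ge\beta$ we put
\[
\lambda=\alpha+\beta,\qquad\kappa=\alpha-\beta,\qquad\kappa_1=\min\{\kappa,1\},\qquad\gamma_0=\lambda-\kappa\kappa_1>0 .
\]

\begin{lemma}\label{lem:beta}
Let $\alpha>\beta>0$ and $\alpha\ge1$. There is $\gamma>\gamma_0$ such that every law with a log-concave density with respect to $\pi$ has mean $m$ and variance $v$ satisfying
\begin{equation}\label{eq:var}
v\le\frac{(1-m^2)^2}{\gamma+1-m^2}.
\end{equation}
For $(\alpha,\beta)=(2,1)$ one can take $\gamma=5/2$. If instead $\alpha=\beta\ge1/2$, then \eqref{eq:var} holds with $\gamma=\gamma_0=\lambda$.
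\end{lemma}

\noindent{\bf (a)} Let $K(x)=(1-x^2)\pi(x)/\gamma$. Then $\int KL=Z_L(1-m_L^2-v_L)/\gamma$, so (A2) is a rearrangement of \eqref{eq:var}. Since $((1-x^2)\pi)'=(\kappa-\lambda x)\pi$, integration by parts gives
\begin{equation}\label{eq:stein}
\int(1-x^2)g'\,d\pi=\int(\lambda x-\kappa)g\,d\pi\qquad\text{for all }g\in C^1[-1,1].
\end{equation}
Let $\omega(x)=(1-\kappa_1x)\pi(x)\ge0$. For $0\le x<1$, convexity of $\artanh$ gives
\[
\log\frac{\omega(x)}{\omega(-x)}=2\kappa\artanh x-2\artanh(\kappa_1x)\ge0 .
\]
Hence every $g$ as in (A3) satisfies
\[
\int g\,d\pi-\kappa_1\int xg\,d\pi=\int_{-1}^1g\,\omega\,dx\ge\int_0^1g(x)\big(\omega(x)-\omega(-x)\big)dx\ge0 .
\]
Inserting this in \eqref{eq:stein} yields (A3) with $\theta=\gamma_0/\gamma<1$. For $\Beta(2,1)$ we have $\gamma_0=2$, so $\theta=4/5$. The same argument also shows that
\begin{equation}\label{eq:sym}
\text{$\pi$ is $1$-admissible when $\alpha=\beta\ge1/2$.}
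\end{equation}

\noindent{\bf (b)} Here $\pi$ has a nondecreasing log-concave density on some $[0,c]$ with $c\le1$, possibly vanishing on an initial segment. Let $K(x)=\frac\theta2(c^2-x^2)\pi(x)$. For $0\le a\le c$,
\[
\int_a^c\tfrac12(c^2-x^2)g'\,dx=\int_a^cxg\,dx-\tfrac12(c^2-a^2)g(a)\le\int_a^cxg\,dx .
\]
The density is a mixture of indicators of such intervals $[a,c]$, so (A3) holds.

Rescale the law $L\,d\pi/Z_L$ to $[0,1]$, and let $m,v$ be the resulting mean and variance. As $m_L\le m$, condition (A2) follows if
\begin{equation}\label{eq:b}
\frac{2v}{(1-m^2)(1-m^2-v)}\le\theta .
\end{equation}
The rescaled law is log-concave. Lemma~\ref{lem:beta} with $\alpha=\beta=1$, transferred to $[0,1]$, gives $v\le1/12$. Lemma~\ref{lem:cross}, with $P'$ an exponential law on $(-\infty,1]$, gives $v\le(1-m)^2$. The left side of \eqref{eq:b} increases in $m$ and in $v$, and it equals $1/(m(1+m))$ when $v=(1-m)^2$. Under the two constraints it is therefore largest at $m=1-12^{-1/2}$, $v=1/12$, where it is less than $5/6$.

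\vspace{0.05in}
\noindent{\bf (c)} Let $K=\theta\rho c$ on $[0,c]$ and $K=0$ elsewhere. Then $\int Kg'=\theta\rho c\,(g(c)-g(0))$, which gives (A3). By log-concavity and Jensen's inequality,
\begin{equation}\label{eq:gm}
\int_a^bL\,dx\ge(b-a)\sqrt{L(a)L(b)} .
\end{equation}
Let $f=\rho L(c)/Z_L$, so that $m_L=cf$ and $v_L=c^2f(1-f)$. We have
\[
1-m_L^2\ge(1-f)+(1-c^2)f\ge2\sqrt{(1-c^2)f(1-f)} .
\]
Therefore
\[
\frac{Z_Lv_L}{1-m_L^2}\le\frac{c^2\sqrt{\rho(1-\rho)L(0)L(c)}}{2\sqrt{1-c^2}}=\theta\rho c^2\sqrt{L(0)L(c)}\le\int KL .
\]

\noindent{\bf (d)} Here $\pi$ gives masses $1/4,1/4,1/2$ to $-c,0,c$, where $c=0.8$. Take $\theta=0.997$ and $K=\theta K_0$, where $K_0$ equals $0.25$ on $[-c,0]$, equals $0.35$ on $(0,c]$, and vanishes elsewhere. Condition (A3) holds because
\[
\int xg\,d\pi-\int K_0g'=0.05\,(g(c)+g(-c))+0.1\,g(0)\ge0 .
\]
For (A2), normalize $L(0)=4$ and put
\[
a_-=L(-c)/4,\qquad a_+=L(c)/2,\qquad S=a_-+a_+,\qquad E=2\sqrt{a_-a_+}.
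\]
Log-concavity gives $a_-a_+\le2$, so $0\le E\le\min\{S,\sqrt8\}$. By \eqref{eq:gm},
\[
\int K_0L\ge0.79\,(\sqrt{a_-}+\sqrt{a_+})=0.79\sqrt{S+E}.
\]
The left side of (A2) equals $0.64\,U/Q$, where
\[
U=(S+1)(S+E^2),\qquad Q=0.36S^2+2S+1+0.64E^2 .
\]
We bound $U/Q$ in three ways.
\begin{itemize}
\item $U/Q\le S$, because $SQ-U=(S^2-E^2)(1+0.36S)$.
\item $U/Q\le3.2$. Indeed, $3.2Q-U$ is affine in $E^2$. It equals $0.152S^2+5.4S+3.2$ at $E^2=0$ and $0.152S^2-2.6S+11.584$ at $E^2=8$, and both are positive.
\item $U/Q\le1.025+0.32(S+E)$. Indeed, $(1.025+0.32(S+E))Q-U$ has second derivative $1.2288E-1.5904S-0.688<0$ in $E$, so it suffices to check the extreme values of $E$. At $E=0$ it is a polynomial in $S$ with positive coefficients. At $E=S\le\sqrt8$ it equals $(1.025-0.36S)Q>0$. At $E=\sqrt8\le S$ it is at least $0.1152S^3+0.3348S^2-3.1816S+3.8116$, which is positive and increasing for $S\ge2.8$.
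\end{itemize}
Use the first bound for $S+E\le1.51$, the second for $S+E\ge6.78$, and the third in between. In each range we get $U/Q\le1.23\sqrt{S+E}$; in the middle range, convexity reduces this to the two endpoints. Since $0.64\cdot1.23\le0.997\cdot0.79$, condition (A2) follows. \qed

\subsection{Proof of Theorem~\ref{thm:hetero}}

By \eqref{eq:sym}, the task prior $\pi$ is $1$-admissible. So Lemma~\ref{lem:worker} can replace Lemma~\ref{lem:task} in Section~\ref{sec:pf1}, and \eqref{eq:sandwich} and \eqref{eq:ind} still hold. Only the step at the root changes.

Write $\phi=\phi_k$, and let $\bar T$ be the oracle's input strengths at the root. Let $\tilde b$ be the posterior mean of $\sign\xi$ in the experiment \eqref{eq:exp} with strengths $\phi\bar T$. By Lemma~\ref{lem:mono}, $\EXP[(b_i^k)^2]\ge\EXP[\tilde b^2]$. Observing $\xi$ with strengths $\phi\bar T$ is equivalent to observing $\phi\xi$ with strengths $\bar T$, and $\phi\xi$ has the same sign as $\xi$. Apply the oracle's estimator of the sign to this experiment. Its squared loss lies in $[0,4]$, so
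\[
1-\EXP[\tilde b^2]\le1-\EXP[\bar b_i^2]+4\,d_{\rm TV}(\xi,\phi\xi).
\]

The density of $\phi\xi$ is $\pi(x/\phi)/\phi$. If $\eta\ge1$, this is at most $\pi(x)/\phi$, so $d_{\rm TV}\le1-\phi$. If $1/2\le\eta<1$, it is at least $\pi(x)$ on $(-\phi,\phi)$, so $d_{\rm TV}=\Pr[|\xi|>\phi]$. This probability is largest for $\eta=1/2$, where it equals $\frac2\pi\arccos\phi\le\sqrt{1-\phi}$. In both cases $d_{\rm TV}\le\sqrt{\varepsilon_k}$. The theorem now follows from \eqref{eq:sandwich} and \eqref{eq:excess}. \qed

\section{Proofs of Lemmas}\label{sec:lems}

\subsection{Proof of Lemma~\ref{lem:mono}}

It suffices to change one strength $T_j$. Condition on the other observations, which are independent of $T_j$. Let $\langle\cdot\rangle$ denote the resulting posterior of $\xi$, and put $m=\langle x\rangle$ and $q=\langle x^2\rangle$. We may assume that this posterior is not a point mass, since otherwise the output does not depend on $T_j$. If $T_j=t$, then $Y_j$ takes the value $y=\pm t$ with probability $(1+ym)/2$, and the new posterior mean is
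\begin{equation}\label{eq:update}
m_y=\frac{m+yq}{1+ym}.
\end{equation}
We use the identity
\begin{equation}\label{eq:id}
\frac12\sum_{y=\pm t}\frac{(a+by)^2}{1+cy}=a^2+(b-ac)^2\,\Phi_c(t),\qquad|c|<1,
\end{equation}
which follows on writing $a+by=a(1+cy)+(b-ac)y$.

Since $\Phi_\nu(x)=\frac12\sum_{\epsilon=\pm\nu}x^2/(1+\epsilon x)$, we have
\[
(1+ym)\,\Phi_\nu(m_y)=\frac12\sum_{\epsilon=\pm\nu}\frac{(m+yq)^2}{(1+\epsilon m)(1+m_\epsilon y)} .
\]
Here $|m_\epsilon|<1$, because $m_\epsilon$ is the mean of a nondegenerate law on $[-1,1]$. By \eqref{eq:id}, the conditional expectation of $\Phi_\nu(h_\pi(Y))$ is a constant plus a nonnegative combination of $\Phi_{m_\nu}(t)$ and $\Phi_{m_{-\nu}}(t)$. Its average over $t$ is therefore monotone in the order $\succeq$.

For the second statement, the conditional expectation of $\langle f\rangle_{\pi,Y}^2$ is \eqref{eq:id} with $a=\langle f\rangle$, $b=\langle xf\rangle$ and $c=m$. \qed

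\subsection{Proof of Lemma~\ref{lem:task}}

First let $\pi$ be uniform on $\{-1,+1\}$, and write $H=H_\pi$. For $d\le1$ the two sides are equal. For $d=2$, we may condition on $T=(t_1,t_2)$, and by symmetry and continuity assume $1>t_1\ge t_2$. With $\Phi=\Phi_\nu$, define
\[
J(w)=\frac12\sum_\pm(1\pm w)\,\Phi(x_\pm),\qquad x_\pm=\frac{\phi(t_1\pm t_2)}{1\pm w},\qquad\phi^2t_1t_2\le w\le t_1t_2 .
\]
The value of $J$ at the left endpoint is $\EXP\Phi(H(\phi T))$, and its value at the right endpoint is $\EXP\Phi(\phi H(T))$. On this interval $0\le x_-\le x_+\le1$, where the middle inequality amounts to $wt_1\le t_2$. We have $J'(w)=\frac12(\Psi(x_+)-\Psi(x_-))$ with $\Psi(x)=\Phi(x)-x\Phi'(x)$. By convexity of $\Phi$, the function $\Psi$ is nonincreasing on $[0,1]$. So $J'\le0$, which proves the case $d=2$.

For binary $\xi$, the posterior mean is a sufficient statistic. Hence $H(T)$ has the law of $H(H(T'),T_d)$, where $T'=(T_1,\dots,T_{d-1})$. Induction on $d$ and Lemma~\ref{lem:mono} give
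\[
H(\phi T)\succeq H(\phi H(T'),\phi T_d)\succeq\phi H(T).
\]

Finally, a prior with mean $\pm t_0$ is the posterior of the uniform prior after one observation of strength $t_0$. By symmetry, $H_\pi(T)$ has the law of $H(T,t_0)$, and $H(\phi T,t_0)\succeq H(\phi T,\phi t_0)\succeq\phi H(T,t_0)$. \qed

\subsection{Proof of Lemma~\ref{lem:worker}}

By conditioning, we may take the strengths to be deterministic. Fix $\Phi=\Phi_\nu$. For $t\in[0,1)^d$, let $X_t=h_\pi(Y)$ be the posterior mean in the experiment with strengths $t$. We first prove the differential inequality
\begin{equation}\label{eq:diff}
\sum_{j=1}^dt_j\frac{\partial}{\partial t_j}\EXP\Phi(X_t)\le\theta\,\EXP[X_t\Phi'(X_t)] .
\end{equation}

\vspace{0.05in}
\noindent{\bf One observation.}
Write $Y_j=z_jt_j$ with $z_j=\pm1$. Fix $j$ and the other signs $z_{-j}$, and let
\[
L(x)=\prod_{j'\ne j}(1+z_{j'}t_{j'}x).
\]
This function is positive and log-concave, and $z_{-j}$ has probability $2^{1-d}Z_L$. Put $m=m_L$ and $q=v_L+m^2$. Let $m_-\le m_+$ be the two values of \eqref{eq:update} for $y=-t_j$ and $y=t_j$. Direct differentiation gives
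\[
\frac{d}{dy}\big[(1+ym)\Phi(m_y)\big]=\Xi(m_y),\qquad\text{where }\ \Xi(x)=m\Phi(x)+(q-mx)\Phi'(x),
\]
and $\Xi'(x)=(q-mx)\Phi''(x)$. Hence
\begin{equation}\label{eq:one}
t_j\frac{\partial}{\partial t_j}\EXP[\Phi(X_t)\mid z_{-j}]=\frac{t_j}{2}\int_{m_-}^{m_+}(q-mx)\,\Phi''(x)\,dx .
\end{equation}

The midpoint of the interval of integration is $\bar m=m(1-t_j^2q)/(1-t_j^2m^2)$, which has the sign of $m$. The function $\Phi''$ is even and nondecreasing in $|x|$. Pairing the points $\bar m\pm u$ therefore shows that
\[
m\int_{m_-}^{m_+}(x-\bar m)\,\Phi''(x)\,dx\ge0 .
\]
This step is the reason for using the less-noisy order, as it fails for general convex $\Phi$. It lets us replace $q-mx$ in \eqref{eq:one}, for an upper bound, by
\[
q-m\bar m=\frac{v_L}{1-t_j^2m^2}\le\frac{v_L}{1-m_L^2}.
\]
Multiplying by $Z_L$ and applying (A2), we obtain
\begin{equation}\label{eq:edge}
Z_L\,t_j\frac{\partial}{\partial t_j}\EXP[\Phi(X_t)\mid z_{-j}]\le\frac{t_j}{2}\big(\Phi'(m_+)-\Phi'(m_-)\big)\int K(x)L(x)\,dx .
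\end{equation}

\vspace{0.05in}
\noindent{\bf Summing over the observations.}
Write $X_t(z)$ for the posterior mean when the signs are $z$, and consider the polynomial
\[
g(x)=\EXP[\Phi'(X_t)\mid\xi=x]=2^{-d}\sum_{z}\Phi'(X_t(z))\prod_j(1+z_jt_jx).
\]
Its derivative is
\[
g'(x)=\sum_j\sum_{z_{-j}}2^{1-d}\,\frac{t_j}{2}\big(\Phi'(m_+)-\Phi'(m_-)\big)L(x)\ge0,
\]
where $L$ and $m_\pm$ depend on $(j,z_{-j})$ as above. Summing \eqref{eq:edge} with weights $2^{1-d}$ thus bounds the left side of \eqref{eq:diff} by $\int Kg'$. The number of observations no longer appears.

By (A1), $X_t(z)+X_t(-z)\ge0$ for every $z$. Since $\Phi'$ is odd and increasing,
\[
g(x)+g(-x)=2^{-d}\sum_z\big[\Phi'(X_t(z))+\Phi'(X_t(-z))\big]\prod_j(1+z_jt_jx)\ge0 .
\]
So (A3) applies and gives
\[
\int Kg'\le\theta\,\EXP[\xi\,\Phi'(X_t)]=\theta\,\EXP[X_t\Phi'(X_t)],
\]
where we used $X_t=\EXP[\xi\mid Y]$. This proves \eqref{eq:diff}.

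\vspace{0.05in}
\noindent{\bf Integration.}
Fix $t\in[0,1]^d$ and $\phi<1$, and let
\[
I(\sigma)=\EXP\Phi_\nu\big((\phi/\sigma)^\theta X_{\sigma t}\big),\qquad\phi\le\sigma\le1 .
\]
By \eqref{eq:scale}, inequality \eqref{eq:diff} also holds for the function $x\mapsto\Phi_\nu((\phi/\sigma)^\theta x)$. Applied at the strengths $\sigma t$, it says exactly that $\sigma I'(\sigma)\le0$ for $\sigma<1$. The function $I$ is continuous at $1$, because $\Phi_\nu$ is bounded. Hence
\[
\EXP\Phi_\nu(X_{\phi t})=I(\phi)\ge I(1)=\EXP\Phi_\nu(\phi^\theta X_t),
\]
as required. \qed

\subsection{Proof of Lemma~\ref{lem:cross}}

The set where the density $dP/dP'$ is at least $1$ is a bounded interval, say with endpoints $x_1\le x_2$. Thus $(x-x_1)(x-x_2)(dP/dP'-1)\le0$ everywhere. Integrate against $P'$. The constant and linear terms cancel, leaving $\int x^2dP\le\int x^2dP'$. \qed

\subsection{Proof of Lemma~\ref{lem:beta}}

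Let $m(B)$ and $v(B)=m'(B)$ be the mean and variance of the law proportional to $e^{Bx}\pi(x)$. The function $m(B)$ takes every value in $(-1,1)$. By Lemma~\ref{lem:cross}, it is enough to prove \eqref{eq:var} for these laws.

\vspace{0.05in}
\noindent{\bf Reduction to a polynomial inequality.}
Write $D=1-m^2$. Identity \eqref{eq:stein} with $g=e^{Bx}$ reads $B(D-v)=\lambda m-\kappa$. Define
\[
B_0(m)=(\lambda m-\kappa)\Big(\frac1\gamma+\frac1D\Big).
\]
(For $\kappa=0$ and $\gamma=\lambda$, this is the approximate inverse of a ratio of Bessel functions used in \cite{BDGS}.) Then
\begin{equation}\label{eq:R}
R(B):=B_0(m(B))-B=B\,\frac{\gamma+D}{\gamma D}\Big(\frac{D^2}{\gamma+D}-v\Big).
\end{equation}
With $\delta=\lambda-\gamma$, differentiation gives $D^2B_0'(m)=\gamma+D+P(m)$, where
\[
P(m)=\gamma m^2+\frac\delta\gamma D^2-m^2D+\delta(1+m^2)-2\kappa m .
\]

Suppose that $P\ge0$ on $[-1,1]$. At any $B$ where \eqref{eq:var} fails, we then have $R'(B)=B_0'(m)v-1>0$. By \eqref{eq:R}, this means that $R$ is increasing at every $B>0$ where it is negative, and at every $B<0$ where it is positive. Since $R(0)=0$, there are no such points. Thus \eqref{eq:var} holds for $B\ne0$, and by continuity also for $B=0$.

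\vspace{0.05in}
\noindent{\bf Positivity of $P$.}
If $\alpha=\beta\ge1/2$ and $\gamma=\lambda$, then $P=m^2(\lambda-D)\ge0$. If $(\alpha,\beta)=(2,1)$ and $\gamma=5/2$, then $P=2(m-\frac12)^2+m^4+D^2/5>0$.

For general $\alpha>\beta$ with $\alpha\ge1$, we show that $P>0$ on $[-1,1]$ when $\gamma=\gamma_0$. By compactness, the same then holds for some $\gamma>\gamma_0$. We may assume $m\ge0$, since $P(-m)\ge P(m)$ for such $m$.

If $\kappa\ge1$, then $\delta=\kappa$. Using $m^2D\le mD\le\frac12(\gamma m^2+D^2/\gamma)$, we get
\[
P=\gamma m^2+\frac\kappa\gamma D^2-m^2D+\kappa(1-m)^2\ge\frac12\Big(\gamma m^2+\frac{D^2}{\gamma}\Big)>0 .
\]

If $0<\kappa<1$, then $\delta=\kappa^2$ and
\begin{equation}\label{eq:P}
P=\frac{(\gamma m-\kappa D)^2}{\gamma}+\kappa^2-m^2+m^2(m-\kappa)^2 .
\end{equation}
This is positive for $m<\kappa$, so let $m\ge\kappa$. The assumption $\alpha\ge1$ gives
\[
\gamma=2\alpha-\kappa-\kappa^2\ge\gamma_1:=(1-\kappa)(2+\kappa)\ge1-\kappa^2\ge D .
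\]
The derivative of \eqref{eq:P} in $\gamma$ is $m^2-\kappa^2D^2/\gamma^2$, which is nonnegative for $\gamma\ge\gamma_1$. Evaluating \eqref{eq:P} at $\gamma_1$ and writing $u=\kappa-m^2$, we get
\[
P\ge(m-\kappa)^2-m^2u+\frac{\kappa^2D^2}{(1-\kappa)(2+\kappa)} .
\]
If $u\le0$, then $m\ge\sqrt\kappa>\kappa$, and the right side is positive. If $u>0$, then $u\le\kappa-\kappa^2\le1/4$ and $D^2=(1-\kappa+u)^2\ge4(1-\kappa)u$. Hence
\[
P>u\Big(4(m-\kappa)^2-m^2+\frac43\kappa^2\Big)=\frac u3(3m-4\kappa)^2\ge0 .
\]
This completes the proof. \qed

\section{Conclusion and Discussion}\label{sec:concl}

For the priors of Theorem~\ref{thm:priors}, binary crowdsourced classification has no computational gap on any locally tree-like assignment. The reason is a property of a single worker: weakening everything she receives by a factor $\phi$ weakens what she sends by no more than $\phi^\theta$, however many tasks she has. Whether this holds depends on the prior and not on the degrees.

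Admissibility is a sufficient condition, and we do not claim that it is necessary. We have not settled the U-shaped Beta priors. For spammer-hammer priors, it would be interesting to find the exact fraction of hammers at which the gap seen in \cite{SZ} first appears. Outside the admissible class, the large-$\ell$ theorem of \cite{OOSY} is not implied by ours.

Our bounds assume a known prior, and they concern only as many iterations as the neighborhood of a task allows before it contains a cycle. The proof also uses that each vertex carries one scalar parameter. Workers with full confusion matrices, and tasks with more than two classes, would need a multidimensional form of Lemma~\ref{lem:worker}.

\end{document}
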